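# HOW MUCH OF A TYPICAL CAUSAL GRAPH DO HOMOLOGOUS SURROGATES REVEAL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a linear non-Gaussian model, one homologous surrogate per latent variable suffices to find every variable's ancestors. We ask how often the surrogates also tell us which ancestors are parents. We fix the ancestral relations, give each latent variable $k$ surrogates, and include each undetermined edge independently with probability $\rho$. There is a sharp threshold at $\rho^*=k/(k+1)$. Below it, a sequential algorithm decides all but logarithmically many edges per latent variable in polynomial time, for every ancestral order of bounded width. For a total order, the identifiable fraction tends to one below the threshold, to zero above it, and to exactly one half at it, where each latent variable's share follows the arcsine law. At the threshold, subexponentially many rank tests do no better than guessing on a typical edge. In particular, a uniformly random graph with one surrogate per latent variable is exactly critical, and a second surrogate makes almost all of it efficiently recoverable.

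## 1 INTRODUCTION

Many quantities of scientific interest are seen only through noisy indicators. Methods that learn causal relations among such quantities usually require pure children, that is, indicators with no other parent (Silva et al., 2006; Cai et al., 2019; Xie et al., 2020). Li et al. (2025) replace pure children with *homologous surrogates*, which may also be children of any ancestor of the variable they measure. They prove that one such surrogate per latent variable determines all ancestral relations. To determine parents, they further require that each latent variable have, for each latent ancestor, two surrogates (in a slightly generalized sense) that are not children of that ancestor.

This further requirement takes back much of the freedom in the definition. If a latent variable has only two surrogates, neither may have another latent parent. If $m$ totally ordered latent variables have boundedly many surrogates, each choosing its extra parents at random, the requirement holds with probability $e^{-\Omega(m^2)}$. The general theories of Adams et al. (2021) and Dai et al. (2026) characterize identifiability and equivalence of individual graphs, but do not tell us how much is typically identifiable or what it costs to find.

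We therefore ask: *among all graphs with the ancestral relations that the surrogates reveal, how much of a typical one can be recovered?* For a uniformly random graph on $m$ totally ordered latent variables, the answer is as follows.

| Surrogates per latent variable | Identifiable fraction of the undetermined edges | Rank tests needed |
|---|---|---|
| One | $1/2+o(1)$ | $2^{\Theta(m)}$ |
| Two or more | $1-O(\log m/m)$ | $m^{O(1)}$ |

The expected number of pure children in these graphs is bounded, and their degrees grow linearly in $m$.

The explanation is that each latent variable brings one unknown and $k+1$ equations: one from each surrogate and one from itself. For a fixed ancestor, each equation is valid with probability $1-\rho$. The surplus of valid equations over unknowns thus performs a random walk along the causal order, and identification reaches as far as the walk's maximum.

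Our main contributions are the following.

- We give an algorithm that decides exactly the identifiable edges of every graph in our class (Thm. 1). Below $\rho^*$, it takes $2^{O(w)}n^{O(1)}$ operations with high probability for any ancestral order of width $w$ on $n$ variables, and leaves $O(w+\log n)$ edges per latent variable undecided (Thm. 2).
- We show that the threshold is sharp and find the limit law at the threshold (Thm. 3).
- We prove unconditional lower bounds for rank tests. Both the exponential cost at the threshold and the exponential dependence on $w$ are necessary (Thm. 4).

Earlier work is discussed in App. A, and all proofs are in App. B.

## 2 PRELIMINARY

We use the model of Li et al. (2025) in the case where every observed variable is a surrogate. There are $m$ latent variables $\mathbf L$ and $n$ variables $\mathbf V=\mathbf L\cup\mathbf O$ in total, with

$$V=\sum_{L\in \mathrm{Pa}(V)}a_V^L\,L+\epsilon_V,\qquad \mathrm{Pa}(V)\subseteq\mathbf L .$$

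The graph is acyclic and the noises are independent and non-Gaussian. Latent noises have unit variance and nonzero excess kurtosis. The strengths $a_V^L$ are generic. For convenience we draw them as independent standard Gaussians, although only the null sets of their law matter.

Write $\mathbf A[V,L]=a_V^L$, and use brackets for submatrices. The mixing matrices from latent noises to $\mathbf L$ and to $\mathbf O$ are

$$\mathbf M=(\mathbf I-\mathbf A[\mathbf L,\mathbf L])^{-1},\qquad \mathbf B=\mathbf A[\mathbf O,\mathbf L]\,\mathbf M .$$

In this setting, $O$ is a *homologous surrogate* of $L$, written $O\in\mathrm{HSu}(L)$, if $L\in\mathrm{Pa}(O)\subseteq \mathrm{An}(L)\cup\{L\}$.

**Definition 1.** *(Profile) Fix $k\ge1$. A profile $\Pi$ consists of a strict partial order $\prec$ on $\mathbf L$ and a partition of $\mathbf O$ into sets $\mathrm{HSu}(L)$ of size at least $k$, and at least two if $L$ is maximal. Its width $w$ is the largest number of pairwise incomparable latent variables. We call $L$ the owner of itself and of its surrogates, written $\mathrm{own}(\cdot)$.*

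**Definition 2.** *(Random graph) The mandatory edges are $L\to O$ for $O\in\mathrm{HSu}(L)$, and $L\to L'$ for each immediate successor $L'$ of $L$. Every other pair $(L,V)$ with $L\prec\mathrm{own}(V)$ is optional. The class $\mathfrak G(\Pi)$ contains the graphs made of all mandatory edges and any set of optional ones. The random graph $\mathcal G(\Pi,\rho)$ contains each optional edge independently with probability $\rho\in(0,1)$.*

**Remark.** The class $\mathfrak G(\Pi)$ consists of all graphs with ancestral order $\prec$ and the given surrogates. The graph $\mathcal G(\Pi,1/2)$ is uniform on it.

We take the following result as our starting point.

**Partial recovery** (Li et al., 2025, Thm. 3 and its proof). *If every latent variable has a homologous surrogate and at least two children, then for generic strengths their Alg. 1 obtains the latent variables, the ancestral relations, and $\mathbf B$ up to column signs from the observed distribution, in polynomially many steps.*

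So $\Pi$ and $\mathbf B$ are our input. A *rank test* returns the rank of a submatrix of $\mathbf B$, and is unaffected by column signs.

**Definition 3.** *(Identifiable pair) Two graphs in $\mathfrak G(\Pi)$ are equivalent if the laws they induce on $\mathbf B$ have the same null sets. An optional pair is identifiable in $\mathcal G$ if it is an edge of all graphs equivalent to $\mathcal G$, or of none.*

**Remark.** Equivalent graphs generate the same observed distributions, apart from null sets of strengths. Hence no method that is correct for generic strengths can decide a pair that is not identifiable.

Throughout, $h=k+1$ and $\rho^*=k/h$. Constants depend only on $k$ and $\rho$.

## 3 RECOVERING THE IDENTIFIABLE EDGES

**§ High-level Overview.** We treat one latent variable at a time. We describe which sets of its non-children can be certified by rank tests (Lem. 1), and then collect these certificates along the causal order (Alg. 1).

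**§ Certifying Non-children.** Define two matrices with rows indexed by $\mathbf V$:

$$\mathbf F=\begin{bmatrix}\mathbf A[\mathbf O,\mathbf L]\\ \mathbf I-\mathbf A[\mathbf L,\mathbf L]\end{bmatrix},\qquad \mathbf Y=\begin{bmatrix}\mathbf B\\ \mathbf I\end{bmatrix}=\mathbf F\mathbf M. \tag{1}$$

The rank of any submatrix of $\mathbf Y$ costs one rank test. In $\mathbf F$, the row of a latent variable has the same form as the row of one of its surrogates. This is why the threshold involves $k+1$.

Fix $L\in\mathbf L$. Let $D$ be its set of latent descendants and $R$ the set of variables owned by members of $D$. A variable in $R$ is *clean* if it is not a child of $L$, and a set is clean if all its members are. For $Z\subseteq R$, put

$$N(Z)=(Z\cup\mathrm{Pa}(Z))\cap D .$$

We say that $V$ *touches* $U\subseteq D$ if $N(V)\cap U\ne\emptyset$.

Since $\mathbf Y[R,D]=\mathbf F[R,D]\,\mathbf M[D,D]$ and $\mathbf M[D,D]$ is invertible, the rows of $\mathbf Y[R,D]$ and $\mathbf F[R,D]$ have the same linear dependencies. Write $\mathrm{rk}(Z)$ for the rank of the rows in $Z$, and $\mathrm{cl}(Z)$ for the members of $R$ whose rows lie in their span.

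**Definition 4.** *(Core) A circuit is a minimal dependent subset of $R$. A set is cyclic if it is a union of circuits, or equivalently the support of a left null vector of $\mathbf Y[R,D]$. The core $K^*$ of $L$ is the union of all clean circuits.*

**Lemma 1.** *Almost surely, the circuits are determined by the graph, and the following hold.*

*(a) If $Z$ is cyclic, the rows of $\mathbf F[Z,D]$ span all vectors supported on $N(Z)$. Consequently $\mathrm{rk}(Z)=|N(Z)|$, $\mathrm{cl}(Z)=\{V\in R:N(V)\subseteq N(Z)\}$, and every $U\subseteq N(Z)$ is touched by at least $|U|$ members of $Z$.*

*(b) For any $Z\subseteq R$, all circuits in $Z$ are clean if and only if*

$$\operatorname{rank}\mathbf Y[Z,D\cup\{L\}]=\operatorname{rank}\mathbf Y[Z,D]. \tag{2}$$

**§ Sweeping the Causal Order.** Call $Z\subseteq R\setminus K$ *dependent modulo* $K$ if $\mathrm{rk}(K\cup Z)<\mathrm{rk}(K)+|Z|$. List $R$ owner by owner, following a fixed linear extension of $\prec$. The algorithm keeps a set $K$ of certified non-children and a buffer $Q$ of undecided variables.

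**Algorithm 1:** Recovery of the identifiable edges.

**Input:** $\Pi$ and $\mathbf B$. For each $L\in\mathbf L$:

1. Set $K=Q=\emptyset$.
2. For each $V\in R$ in the listed order:
   - Add $V$ to $Q$.
   - While some $Z\subseteq Q$ is minimally dependent modulo $K$ and $K\cup Z$ satisfies Eq. (2), move $Z$ from $Q$ to $K$.
   - Declare the members of $Q\cap\mathrm{cl}(K)$ children of $L$, and delete them from $Q$.
3. Declare the members of $K$ non-children. Leave $Q$ undecided.

**Theorem 1.** *For every graph in $\mathfrak G(\Pi)$, an optional pair $(L,V)$ is identifiable if and only if $N(V)\subseteq N(K^*)$. Almost surely, Alg. 1 decides exactly these optional pairs and makes no error. If $|Q|\le b$ after every iteration of Step 2, it uses at most $n^22^{b+3}$ rank tests.*

**Example.** Let $L_1\prec L_2\prec L_3$ have surrogate sets $\{O_1\},\{O_2\},\{O_3,O_4\}$, and let the optional edges present be $L_2\to O_3$ and $L_1\to O_4$. For $L=L_1$, the clean variables $O_2,L_3,O_3$ form a circuit with $N=\{L_2,L_3\}$. All four optional pairs from $L_1$ are identifiable, although neither $L_2$ nor $L_3$ has two clean surrogates. If we add $L_1\to L_3$, the core becomes empty and none of the four is identifiable.

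**Remark.** The equal-ratio test of Li et al. (2025, Thm. 4) corresponds to the case where $Z$ consists of two surrogates with the same owner. The criterion in Thm. 1 is in essence the equivalence theory of Dai et al. (2026) specialized to a known ancestral order, and we include a direct proof. The new point is that the search can be confined to the buffer, which we now show to be small.

## 4 THE THRESHOLD

**§ Below the Threshold.** The first result holds for every profile.

**Theorem 2.** *Suppose $\rho<\rho^*$. There is a constant $C$ such that, for every profile and $\Delta=C(w+\log n)$, the following hold in $\mathcal G(\Pi,\rho)$ with probability at least $1-1/n$.*

*(a) After every iteration, $|Q|\le\Delta$. Thus Alg. 1 takes $2^{O(w)}n^{O(1)}$ arithmetic operations and leaves at most $\Delta$ pairs undecided for each $L$.*

*(b) Alg. 1 finds the exact parent set of every variable whose owner has at least $\Delta$ descendants. In particular, it recovers the whole graph if each maximal latent variable has at least $\Delta$ surrogates.*

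**Intuition.** The condition says $h(1-\rho)>1$, so clean equations arrive faster than unknowns. A run of bad luck fills the buffer, but such runs have logarithmic length.

**Remark.** Extra surrogates at the end are necessary for full recovery. Suppose the order is total and the last latent variable has $s$ surrogates. Each earlier latent variable is a parent of it and of all its surrogates with probability at least $\rho^{s+1}$, independently. By Thm. 1, the optional pairs involved are then unidentifiable. So $s=\Omega(\log m)$ is needed.

With one more surrogate per latent variable, the graph among the latent variables can be arbitrary.

**Corollary 1.** *Fix any graph on $\mathbf L$ with ancestral order $\prec$, and draw only the optional edges into $\mathbf O$ at random. Suppose $k(1-\rho)>1$. Run Alg. 1 on $R\cap\mathbf O$, and afterwards decide each latent $V\in\mathrm{cl}(K)$ by testing Eq. (2) on $K\cup\{V\}$. With probability at least $1-1/n$, the time bound of Thm. 2 holds, as does Thm. 2(b) with observed descendants in place of descendants.*

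**§ At and Above the Threshold.** Let $\Pi_m$ be the profile $L_1\prec\dots\prec L_m$ in which $L_m$ has $k+1$ surrogates and every other latent variable has $k$. There are $h(m-i)$ optional pairs $(L_i,V)$. Let $I_i$ be the number of them that are identifiable, and let $\varphi_m$ be the identifiable fraction of all optional pairs.

**Theorem 3.** *In $\mathcal G(\Pi_m,\rho)$, as $m\to\infty$,*

$$\varphi_m\longrightarrow\begin{cases}1,&\rho<\rho^*,\\ 1/2,&\rho=\rho^*,\\ 0,&\rho>\rho^*\end{cases}\qquad\text{in probability.}$$

*If $\rho>\rho^*$, then $\max_i I_i=O(\log m)$ with probability tending to one. If $\rho=\rho^*$, then as $m-i\to\infty$,*

$$\Pr\left[\frac{I_i}{h(m-i)}\le x\right]\longrightarrow\frac2\pi\arcsin\sqrt x,\qquad 0\le x\le1 .$$

**Remark.** The arcsine density is smallest at $1/2$. So although half of all pairs are identifiable at the threshold, an individual latent variable is more likely to have nearly all or nearly none of its pairs identifiable than about half.

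## 5 THE COST OF RECOVERY

A *rank procedure* knows $\Pi$, makes adaptively chosen rank tests, and guesses whether a prescribed optional pair is an edge. It may use randomness and unlimited computation. With no tests at all it can succeed with probability $\max(\rho,1-\rho)$. Its *advantage* is its success probability minus this number.

**Theorem 4.** *(a) Let $\rho=\rho^*$ and fix $\varepsilon>0$. In $\mathcal G(\Pi_m,\rho)$, consider an optional pair $(L_i,V)$ with $\mathrm{own}(V)=L_j$ and $j-i\ge\varepsilon m$. Every rank procedure making $2^{o(m)}$ tests has advantage at most $o(1)$.*

*(b) Let $\rho<\rho^*$. There are $c>0$ and profiles of width $w\to\infty$ on $O(w^2)$ variables for which the whole graph is identifiable with probability $1-o(1)$, yet for some optional pair every rank procedure making $2^{cw}$ tests has advantage at most $o(1)$.*

**Remark.** Part (a) covers all but an $O(\varepsilon)$ fraction of the optional pairs. Alg. 1 decides half of all optional pairs with $2^{O(m)}$ tests, so the order of the exponent is optimal. Part (b) matches the factor $2^{O(w)}$ in Thm. 2.

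**Intuition.** A rank test can only confirm that a whole cyclic set is clean. At the threshold the walk makes excursions of linear length below its running maximum. Crossing one requires guessing linearly many clean variables at once.

## 6 CONCLUSION

Homologous surrogates tolerate far more impurity than the existing condition for full recovery allows, and the limit is $\rho^*=k/(k+1)$. For uniformly random graphs on a total order, the single surrogate that suffices for ancestors lies exactly at this limit. Adding a second raises the identifiable fraction from one half to one and lowers the number of rank tests from exponential to polynomial.

**Limitations.** The results concern the population distribution and generic strengths. We give no finite-sample bounds or experiments. The degree of the polynomial in Thm. 2 grows as $\rho\uparrow\rho^*$. Sharpness of the threshold is proved for total orders, and Thm. 4 applies only to procedures that access $\mathbf B$ through ranks.

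## A RELATED WORKS

Adams et al. (2021) give necessary and sufficient conditions for identifying a whole linear non-Gaussian graph. Dai et al. (2026) characterize distributional equivalence, allowing cycles, and learn the equivalence class. Both treat far more general graphs than we do. We know of no polynomial bound for their procedures on the dense graphs considered here, and of no earlier threshold or limit law for these graphs.

Other methods impose conditions that $\mathcal G(\Pi_m,\rho)$ violates with high probability. These include pure children, the full-recovery assumption of Li et al. (2025), a single latent parent for each observed variable (Cai et al., 2025), and expansion by an additive term equal to the maximum degree (Anandkumar et al., 2013).

Our algorithm borrows from coding theory. The block triangular matrix $\mathbf Y[R,D]$ acts as a linear tree code (Schulman, 1996), and the children of $L$ act as errors. Alg. 1 combines sequential decoding (Wozencraft, 1957) with verification by exact coincidence (Luby & Mitzenmacher, 2005). Waiting for equations to outnumber unknowns is standard for erasures, whose positions are known (Sukhavasi & Hassibi, 2016). That an ordered design can make the information-theoretic limit efficiently attainable is familiar from spatial coupling (Donoho et al., 2013). Here the code is not designed, its index set may be only partially ordered, and its zeros are themselves unknown parts of the graph.

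## B PROOF

### B.1 STANDARD FACTS

Besides the theorems of Hall and Dilworth and standard concentration inequalities, we use three facts.

**(F1)** If the nonzero entries of a matrix have a joint density, a set of rows is almost surely independent exactly when it can be matched to distinct columns through nonzero entries (Edmonds, 1967).

**(F2)** For independent coins, conditioning on an increasing event does not increase the probability of a decreasing event (Harris, 1960).

**(F3)** A random walk with i.i.d. centered steps of finite positive variance converges, after rescaling, to Brownian motion on $[0,1]$. The latter almost surely has a unique maximizer, with distribution function $\frac2\pi\arcsin\sqrt x$. Its maximum minus its endpoint is distributed as the absolute value of a standard Gaussian (Mörters & Peres, 2010).

### B.2 PROOF OF THE RESULTS IN SEC. 3

*Proof of Lemma 1.* Multiply each latent row of $\mathbf F$ by an independent Gaussian. This preserves row spans and gives the nonzero entries a joint density. By (F1), the circuits are determined by the graph.

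(a) If $Z$ is a circuit, all its proper subsets can be matched but $Z$ cannot. Hall's theorem gives $|N(Z)|\le|Z|-1=\mathrm{rk}(Z)$. So the rows span the whole coordinate space on $N(Z)$. Taking unions proves the claim for cyclic sets. The last consequence holds because $\mathbf F[Z,U]$ has rank $|U|$.

(b) Eq. (1) gives $\mathbf Y[Z,L]=\mathbf F[Z,L]+\mathbf F[Z,D]\,\mathbf M[D,L]$. So Eq. (2) holds exactly when all left null vectors of $\mathbf F[Z,D]$ annihilate $\mathbf F[Z,L]$. This column is independent of $\mathbf F[Z,D]$. It has independent Gaussian entries at the children of $L$ and zeros elsewhere. Almost surely, it is therefore annihilated exactly when all these null vectors vanish at the children. ∎

We record one identity. Splitting paths at their first edge gives

$$\mathbf B[\mathbf O,L]=\mathbf A[\mathbf O,L]+\mathbf B[\mathbf O,D]\,\mathbf A[D,L]. \tag{3}$$

For a row vector $z\in\mathbb R^{\mathbf O}$, define $\hat z\in\mathbb R^R$ by $\hat z_O=z_O$ for $O\in R\cap\mathbf O$ and $\hat z_J=-(z\mathbf B)_J$ for $J\in D$. Rows of $\mathbf B[\mathbf O,D]$ outside $R$ vanish. Hence $\hat z\,\mathbf Y[R,D]=0$, so the support of $\hat z$ is cyclic. Eq. (3) becomes

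$$z\,\mathbf B[\mathbf O,L]=\sum_{O\in\mathrm{HSu}(L)}z_O\,a_O^L+\hat z\,\mathbf F[R,L]. \tag{4}$$

*Proof of Theorem 1.* **The algorithm.** Suppose $K$ is clean and cyclic, as it is initially. If $Z$ is minimally dependent modulo $K$, some null vector supported in $K\cup Z$ is nonzero at every member of $Z$. Thus $K\cup Z$ is cyclic, and by Lem. 1(b) it satisfies Eq. (2) exactly when $Z$ is clean. So $K$ stays clean and cyclic.

When the while loop stops, the clean members of $Q$ are independent modulo $K$, since otherwise they would contain an admissible $Z$. In particular, none lies in $\mathrm{cl}(K)$, so every declared child is a child. After the algorithm processes an initial segment $E$ of $R$, we therefore have the following invariant.

**(I)** $Q=E\setminus\mathrm{cl}(K)$. All clean members of $E$ lie in $K\cup Q$, and those in $Q$ are independent modulo $K$.

It follows that $K$ is the union of the clean circuits in $E$. At the end $K=K^*$, and the decided variables are those in $\mathrm{cl}(K^*)=\{V:N(V)\subseteq N(K^*)\}$.

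For each $L$, the while condition is evaluated at most $2n$ times, because every success enlarges $K$. Each evaluation needs only the two ranks in Eq. (2) for $K\cup Z$, for the at most $2^{b+1}$ subsets $Z\subseteq Q$. These ranks also give $Q\cap\mathrm{cl}(K)$. The bound on the number of tests follows.

**"If".** The output is a function of $\mathbf B$ that is almost surely constant for each graph. Equivalent graphs thus have the same output, and they agree on every decided pair.

**"Only if".** Suppose $V\notin\mathrm{cl}(K^*)$. Change only the optional edges leaving $L$, so that the clean set becomes either $K^*$ or $K^*\cup\{V\}$. The circuits depend only on edges leaving $D$, so both new graphs have core $K^*$. They disagree on $(L,V)$. It remains to show that both are equivalent to the original graph.

Generate the columns of $\mathbf B$ in reverse causal order. By Eq. (3), each column is conditionally a centered Gaussian vector, whose law is determined by the columns already generated and the children of its latent variable. These conditional laws coincide in the three graphs, except at $L$.

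By Eq. (4), a vector $z$ annihilates the support of the conditional law at $L$ exactly when $z$ vanishes on $\mathrm{HSu}(L)$ and $\hat z$ has clean support. The support of $\hat z$ is cyclic, so it is clean exactly when it lies in $K^*$. The three conditional Gaussians thus almost surely have the same support, and hence the same null sets. The three joint laws therefore have the same null sets. ∎

### B.3 PROOF OF THE RESULTS IN SEC. 4

Draw an independent Bernoulli$(\rho)$ coin $\xi(J,V)$ whenever $J\prec\mathrm{own}(V)$. The edge $J\to V$ is present if it is mandatory or its coin equals one. For the fixed $L$, call $V\in R$ *free* if $\xi(L,V)=0$. Clean variables are free. Free variables are clean, except for the at most $w$ immediate successors of $L$. The *block* of a latent variable consists of itself and $k$ of its surrogates, chosen in advance.

**Proof sketch of Theorem 2.** The unresolved latent variables are touched by few clean variables. A union bound over all possible unresolved sets is too expensive near $\rho^*$. We instead record only the first few unresolved elements of each chain, which already touch almost every later variable of that chain.

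*Proof of Theorem 2.* Fix $L$ and an initial segment $E$ of $R$. There are at most $n^2$ such choices. Let $P^+$ be the set of owners of members of $E$, and let $P\subseteq P^+$ contain those whose variables all lie in $E$. Then $|P^+\setminus P|\le1$ and $N(E)\subseteq P^+$.

Put $U=P^+\setminus N(K)$. By (I) and Lem. 1(a), $Q$ is the set of members of $E$ touching $U$, and at most $|U|$ of them are clean. Therefore

$$\#\{V\in E: V\text{ is free and touches }U\}\le|U|+w. \tag{5}$$

**Step 1: $U$ lies near the ends of the chains.** Since $h(1-\rho)>1$, we can fix an integer $u$ with

$$h(1-\rho)\bigl(1-(1-\rho)^u\bigr)>1 .$$

By Dilworth's theorem, fix a partition of $P$ into at most $w$ chains. In a chain meeting $U$, the *tail* runs from its first element of $U$ to its end. Its *markers* are its first $u$ elements of $U$, or all of them if there are fewer. A non-marker in the tail is *late* if $u$ markers precede it.

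A configuration of markers is specified by giving, for each chain, the number $a\le u$ of markers and the lengths of the $a$ runs of non-markers that follow them. Fix a configuration with $\nu$ non-markers in its tails. For each such non-marker $J$, let $X_J$ count the free $V$ in its block with $\xi(J',V)=1$ for some earlier marker $J'$ of the same chain. The $X_J$ are independent. If $g\ge1$ markers precede $J$, then

$$X_J\sim\mathrm{Bin}\bigl(h,\,(1-\rho)(1-(1-\rho)^g)\bigr).$$

Put $\tilde X_J=X_J-1$ if $J$ is late, and $\tilde X_J=X_J$ otherwise. Each of the $u$ possible laws of $\tilde X_J$ has positive mean. So there are constants $s>0$ and $\gamma\in(0,1)$ with $\mathbb E e^{-s\tilde X_J}\le\gamma^2$.

Every element of $U\cap P$ is a marker or is late. If $U$ has the given configuration, Eq. (5) therefore implies $\sum_J\tilde X_J\le(u+2)w$. This event has probability at most $e^{s(u+2)w}\gamma^{2\nu}$. Summing over all configurations with $\nu\ge\nu_0$ gives at most

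$$e^{s(u+2)w}\,\gamma^{\nu_0}\Bigl(\sum_{a=0}^u(1-\gamma)^{-a}\Bigr)^{w}.$$

This is at most $1/(3n^3)$ for some $\nu_0=O(w+\log n)$. Outside this event, the tails have total length at most $\ell=\nu_0+uw$.

**Step 2: the buffer is small.** At most $\binom{\ell+w}{w}2^{\ell+1}\le2^{2\ell+w+1}$ sets $U\subseteq P^+$ have tails of total length at most $\ell$. Each has size at most $\ell+1$.

For a fixed such $U$, the set of members of $E$ touching it is independent of the coins $\xi(L,\cdot)$. Suppose $(1-\rho)b/2\ge\ell+1+w$. By Chernoff's bound, the probability that this set has more than $b$ members and satisfies Eq. (5) is at most $e^{-(1-\rho)b/8}$. For some $b=O(w+\log n)$, the sum over $U$ is at most $1/(3n^3)$.

Summing Steps 1 and 2 over $L$ and $E$, we have $|Q|\le b$ after every iteration, with probability at least $1-2/(3n)$. With Thm. 1, this gives (a).

**Step 3: locating the undecided pairs.** Every descendant of a latent variable is its child either mandatorily or by an independent coin. Choose $\Delta=O(w+\log n)$ with $\rho\Delta/2\ge b$ and $ne^{-\rho\Delta/8}\le1/(3n)$. With probability at least $1-1/(3n)$, every latent variable with at least $\Delta$ descendants has more than $b$ children.

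If $(L,V)$ is undecided, then $V$ touches some $J$ in the final set $U$. All children of $J$ touch $U$, so they lie in the final buffer. Hence $J$ has fewer than $\Delta$ descendants. Since $J\preceq\mathrm{own}(V)$, so does $\mathrm{own}(V)$. This proves (b). ∎

*Proof of Corollary 1.* Invariant (I) holds for the sweep over $R\cap\mathbf O$. Let blocks consist of $k$ surrogates only. Steps 1 and 2 then apply with $k$ in place of $h$, and use only coins of edges into $\mathbf O$. Step 3, applied to observed children, shows that $N(V)\subseteq N(K)$ whenever $\mathrm{own}(V)$ has at least $\Delta$ observed descendants. If such a $V$ is observed, the sweep has decided it. If it is latent, it lies in a circuit of $K\cup\{V\}$, so Lem. 1(b) decides it. ∎

We turn to $\Pi_m$. Fix $L=L_i$, put $d=m-i$, and identify $D$ with $[d]=\{1,\dots,d\}$. Let $X_j\sim\mathrm{Bin}(h,1-\rho)$ now count all free members of the block of $j$, and define

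$$S_t=\sum_{j\le t}(X_j-1),\qquad t(Z)=\max\{t\ge0:[t]\subseteq N(Z)\}.$$

The number of clean variables owned by an interval $(a,b]$ differs from $S_b-S_a+b-a$ by at most one. The only discrepancies come from $L_{i+1}$ and the extra surrogate of $L_m$.

**Lemma 2.** *Suppose $\rho\ge\rho^*$. There is a constant $C$ such that, with probability $1-O(m^{-2})$, every clean cyclic set $Z$ satisfies*

$$|N(Z)|\le t(Z)+C\log m,\qquad S_{t(Z)}\ge\max_{0\le a\le t(Z)}S_a-C\log m,$$

*and moreover $S_{t(K^*)}\ge\max_{0\le a\le d}S_a-C\log m$.*

*Proof.* For $T\subseteq[d]$, call the elements of $[d]\setminus T$ *gaps*. For $j\in T$, let $g_j$ be the number of gaps before $j$, and put $T'=\{j\in T:g_j\ge1\}$. Let $W_j$ count the free $V$ in the block of $j$ whose coins from all earlier gaps are zero. For fixed $T$, the $W_j$ are independent with laws $\mathrm{Bin}(h,(1-\rho)^{1+g_j})$.

Suppose $T=N(Z)$ with $Z$ clean and cyclic. By Lem. 1(a), at least $|T'|$ members of $Z$ touch $T'$. They are owned by $T'$ and have no gap as a parent. Allowing for the extra surrogate,

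$$|T'|\le1+\sum_{j\in T'}W_j. \tag{6}$$

Since $h(1-\rho)\le1$, we can choose $\alpha$ with $h(1-\rho)^2<\alpha<1$. Let $u=O(\log m)$ be the least integer with $(1-\rho)^u\le m^{-1/\alpha}$. Split $T'$ into $T_1=\{j\in T':g_j<u\}$ and $T_2=\{j\in T':g_j\ge u\}$.

*The sum over $T_1$.* There are constants $s>0$ and $\gamma\in(0,1)$ with $\mathbb Ee^{s(W_j-\alpha)}\le\gamma$ whenever $g_j\ge1$. The sum over $T_1$ is specified by the position of the first gap and the lengths of the runs of $T$ following the first $u-1$ gaps, padded with zeros if necessary. Hence

$$\Pr\Bigl[\exists T:\sum_{j\in T_1}(W_j-\alpha)\ge x\Bigr]\le m(1-\gamma)^{-u}e^{-sx}.$$

This is at most $m^{-2}$ for some $x=O(\log m)$.

*The sum over $T_2$.* With $s'=(\log m)/\alpha$, we have $\mathbb Ee^{s'(W_j-\alpha)}\le2^h/m$ whenever $g_j\ge u$. A set $T$ with at least $u$ gaps is specified by its first $u$ gaps and by $T_2$. Hence

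$$\Pr\Bigl[\exists T:\sum_{j\in T_2}(W_j-\alpha)\ge u+2\Bigr]\le m^u\Bigl(1+\frac{2^h}m\Bigr)^m m^{-(u+2)/\alpha}=O(m^{-2}).$$

Outside these two events, Eq. (6) gives $|T'|\le\alpha|T'|+O(\log m)$. So $|T'|=O(\log m)$, which is the first claim.

Write $t=t(Z)$ and let $a\le t$. The set $(a,t]\cup T'$ is touched by at least $t-a$ members of $Z$. They are clean and are owned by that set. Therefore

$$t-a\le(S_t-S_a+t-a+1)+(h|T'|+1),$$

which gives the second claim.

Finally, let $Z=K^*$ and $a>t$, and consider the clean variables owned by $(t,a]$. Those in $K^*$ are owned by $T'$, so there are at most $h|T'|+1$ of them. The others are independent modulo $K^*$, and their rows in $\mathbf F[R,D]$ are supported in $[a]$. The rows of $K^*$ span the coordinates in $[t]$, so there are at most $a-t$ of these others. Thus

$$S_a-S_t+a-t-1\le h|T'|+1+a-t,$$

which completes the last claim. ∎

*Proof of Theorem 3.* The case $\rho<\rho^*$ follows from Thm. 2(a) with $w=1$. Suppose $\rho\ge\rho^*$, and let $t=t(K^*)$. By Thm. 1, optional pairs whose target is owned by $[t]$ are identifiable, and those whose target is owned outside $N(K^*)$ are not. On the event of Lem. 2,

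$$I_i=ht+O(\log m). \tag{7}$$

**Above the threshold.** The steps of $S$ are bounded and have negative mean. By Hoeffding's inequality, there is a constant $C'$ such that $S_a<-C\log m$ for all $a\ge C'\log m$, with probability $1-O(m^{-2})$. Lem. 2 gives $S_t\ge-C\log m$, so $t<C'\log m$. Eq. (7) and a union bound over $i$ finish this case.

**At the threshold.** The steps are centered. The joint law of $I_i$ and $S$ depends only on $d$, so we may apply Lem. 2 and Eq. (7) with $m=d+1$. Thus $S_t$ is within $o(\sqrt d)$ of the maximum of $S$, with probability tending to one as $d\to\infty$.

Let $\tau_i$ be the first maximizer of $S$. By (F3), the limiting path has a unique maximizer. It follows that $(t-\tau_i)/d\to0$ in probability and that $\tau_i/d$ converges to the arcsine law. Eq. (7) gives the same limit law for $I_i/(hd)$.

These ratios are bounded, so $\mathbb E|I_i/h-\tau_i|=o(d)$ and $\mathbb E\tau_i=d/2+o(d)$. Each $\tau_i$ depends only on the coins $\xi(L_i,\cdot)$. The $\tau_i$ are therefore independent, and $\mathrm{Var}(\sum_i\tau_i)\le m^3$. Hence $\sum_iI_i/(hm^2)\to1/4$ in probability. There are $hm(m-1)/2$ optional pairs, so $\varphi_m\to1/2$. ∎

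### B.4 PROOF OF THE RESULTS IN SEC. 5

Fix an optional pair $(L,V)$. Call $V$ *$r$-reachable* if there are clean cyclic sets $\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_s$ with $V\in Z_s$ and $|Z_a\setminus Z_{a-1}|\le r$ for all $a$.

**Lemma 3.** *For every profile and every $r$, a rank procedure making at most $q$ tests has advantage at most*

$$\Pr[V\text{ is }r\text{-reachable}]+q(1-\rho)^r .$$

*Proof.* Condition on the procedure's randomness and on all coins and strengths of edges that do not leave $L$.

**Each test asks whether one cyclic set is clean.** Let $\mathbf B^\circ$ be the mixing matrix obtained by setting all strengths leaving $L$ to zero. Splitting paths at $L$ gives

$$\mathbf B=\mathbf B^\circ+yv,\qquad y=\mathbf B[\mathbf O,L],\quad v=\mathbf M[L,\mathbf L].$$

The conditioning fixes $\mathbf B^\circ$, $v$ and $\mathbf B[\mathbf O,D]$.

Consider a test with rows $\mathbf O'$ and columns $\mathbf L'$, and put $\mathbf H=\mathbf B^\circ[\mathbf O',\mathbf L']$. The answer is almost surely at least $\operatorname{rank}\mathbf H$. Indeed, a nonzero minor of $\mathbf H$ is the value at the origin of the corresponding minor of $\mathbf B$, viewed as a polynomial in the strengths leaving $L$. The answer is $\operatorname{rank}\mathbf H+1$ exactly when $v[\mathbf L']$ is outside the row space of $\mathbf H$ and $y[\mathbf O']$ is outside its column space.

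The first condition is fixed. For the second, let $z$ range over the left null vectors of $\mathbf H$, extended by zeros. By Eq. (4), $y[\mathbf O']$ almost surely lies in the column space exactly when all these $z$ vanish on $\mathrm{HSu}(L)$ and the set $Z=\bigcup_z\operatorname{supp}\hat z$ is clean. This $Z$ is cyclic and is determined by the test. There are only finitely many tests, so we may assume that the procedure directly queries whether cyclic sets are clean.

**Large steps rarely succeed.** Given any history of answers, let $Z'$ be the union of the sets found clean. The optional coins $\xi(L,\cdot)$ outside $Z'$ are independent coins conditioned on an increasing event, namely that every rejected set contains a child. By (F2), the next set $Z$ is clean with probability at most $(1-\rho)^{|Z\setminus Z'|}$.

Let $\eta$ be the unconditional probability that some set containing $V$ is found clean. The successive unions $Z'$ are clean and cyclic, so

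$$\eta\le\Pr[V\text{ is }r\text{-reachable}]+q(1-\rho)^r .$$

**Bounding the advantage.** Run the procedure twice, with $L\to V$ absent and present, keeping all other coins equal. The runs agree unless the first finds a clean set containing $V$, which has probability $\eta/(1-\rho)$. When they agree, the success probability averaged over $\xi(L,V)$ is at most $\max(\rho,1-\rho)$. Otherwise it exceeds this by at most $\min(\rho,1-\rho)$. So the advantage is at most $\eta$. ∎

*Proof of Theorem 4.* (a) Since $q=2^{o(m)}$, we can choose $r=o(m)$ with $q(1-\rho)^r\to0$. By Lem. 3, it suffices to show that $V$ is $r$-reachable with probability $o(1)$.

Put $t_0=\lfloor\rho\varepsilon m/2\rfloor$. With probability $1-o(1)$, we have $|N(V)|\ge t_0$ and the conclusions of Lem. 2 hold. Suppose in addition that $V$ is $r$-reachable. The numbers $|N(Z_a)|=\mathrm{rk}(Z_a)$ rise from zero to at least $t_0$ in steps of at most $r$. By Lem. 2, some $t=t(Z_a)$ then satisfies

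$$|t-t_0|\le r+C\log m,\qquad S_t\ge\max_{t'\le t}S_{t'}-C\log m .$$

Consequently

$$\max_{t'\le t_0}S_{t'}-S_{t_0}\le C\log m+\max_{|t'-t_0|\le r+C\log m}|S_{t'}-S_{t_0}| .$$

Divide both sides by $\sqrt m$. The right side tends to zero in probability by Kolmogorov's maximal inequality. By (F3), the left side converges to a law with no atom at zero. So this inequality has probability $o(1)$.

(b) Take $L\prec J_1,\dots,J_w\prec L'$ with the $J_a$ pairwise incomparable. Give $L'$ exactly $w^2$ surrogates and every other latent variable $k$. By Thm. 2(b), the whole graph is identifiable with probability $1-o(1)$. Let $V$ be a surrogate of $L'$, and consider the pair $(L,V)$.

Call $J_a$ *bad* if all its surrogates are children of $L$. Since $J_a$ is itself a mandatory child of $L$, a bad $J_a$ owns no clean variable. Put $r=\rho^{k+1}w/2$. By Chernoff's bound and a union bound, with probability $1-o(1)$ every variable owned by $L'$ has more than $r$ bad parents.

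On this event, let $Z$ be a clean cyclic set containing a variable owned by $L'$. Then $N(Z)$ contains more than $r$ bad variables. By Lem. 1(a), more than $r$ members of $Z$ touch them, and all these members must be owned by $L'$. In any increasing sequence of clean cyclic sets starting from $\emptyset$, the first set containing a variable owned by $L'$ thus adds more than $r$ elements. So $V$ is not $r$-reachable.

Lem. 3 now bounds the advantage by $o(1)+2^{cw}(1-\rho)^r$, which is $o(1)$ for small enough $c>0$. ∎
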